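\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\TT}{\tilde\tau}
\newcommand{\BC}{{\mathbb C}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\lb}{\lambda}
\newcommand{\Lb}{\Lambda}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Factorization of semi-infinite 2-Toda and Pfaff
$\tau$-functions along $s=-t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Let $m_\infty=(\mu_{ij})_{i,j\ge0}$ be a semi-infinite complex matrix, let
$\Lb=(\delta_{i,j-1})_{i,j\ge0}$, and let $\tau_N(t,s)$ be the leading
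$N\times N$ minor of
\begin{equation}
m_\infty(t,s)=e^{\sum t_k\Lb^k}\,m_\infty\,e^{-\sum s_k(\Lb^\top)^k}.
\end{equation}
These minors are the $\tau$-functions of the semi-infinite 2-Toda lattice.
{\em We assume throughout that $m_\infty$ has infinite rank\/}; otherwise
$\tau_N\equiv0$ for large $N$ and the lattice terminates.

For skew-symmetric $m_\infty$, Adler, Shiota and van Moerbeke
\cite[Theorem 2.2]{ASvM} found that $\tau_N$ splits into two Pfaffian
$\tau$-functions along $s=-t$ and along certain translates of this
locus:\footnote{As usual, $[\alpha]=(\alpha,\alpha^2/2,\alpha^3/3,\dots)$.
The sign in the second formula plays no role below.}
\begin{equation}
\begin{aligned}
\tau_{2n}(t-[\beta],-t+[\alpha])&=\TT_{2n}(t-[\alpha])\,\TT_{2n}(t-[\beta]),\\
\tau_{2n+1}(t-[\beta],-t+[\alpha])&=
\pm(\alpha-\beta)\,\TT_{2n}(t-[\alpha]-[\beta])\,\TT_{2n+2}(t).
\end{aligned}
\label{asvm}
\end{equation}
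A translation can be absorbed in the initial matrix, so both left hand sides
are of the form $\tau_N(t,-t)$. This paper asks whether (\ref{asvm}) is the
whole story. {\em For which initial matrices does $\tau_N(t,-t)$ factor, and
when do the Pfaffians factor further?}

The ring in which we factor is dictated by the problem. Let $m$ be the
bilinear form on $\BC[x]$ with $m(x^i,x^j)=\mu_{ij}$, and put
$h=e^{\sum t_kx^k}$. Then
\begin{equation}
\begin{aligned}
\tau_N(t,-t)&=T_N(h):=\det\bigl(m(hx^i,hx^j)\bigr)_{0\le i,j<N},\\
\TT_{2n}(t)&=P_n(h):=\Pf\bigl(m(hx^i,hx^j)\bigr)_{0\le i,j<2n}
\qquad(m\text{ skew}).
\end{aligned}
\label{forms}
\end{equation}
These are homogeneous forms, of degrees $2N$ and $2n$, in the coefficients of
$h$, that is, in the elementary Schur functions of $t$. We call a form
{\em reducible\/} if it is a product of two forms of positive degree; this
includes the zero form.

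The first answer (Theorem \ref{main}) is a converse to (\ref{asvm}). If $T_N$
is reducible for {\em a single\/} $N$, then, for some nonzero polynomial $r$,
the form $m_r(u,v):=m(ru,rv)$ is given by one of the expressions
\begin{equation}
\begin{array}{rll}
{\rm(I)}&\omega(u,v)+\mu(u)\nu(v),&\mu,\nu\text{ linear functionals},\\[3pt]
{\rm(II)}&\omega(pu,qv),&p,q\text{ independent, of degree}\le1,
\end{array}
\label{shapes}
\end{equation}
with $\omega$ {\em skew-symmetric}. In both cases $T_N(rh)$ splits into
Pfaffians for {\em all\/} $N\ge2$. For $r=\prod(1-\alpha_ix)$, passing to $m_r$
is just the translation $t\mapsto t-\sum[\alpha_i]$ within the locus $s=-t$.
The polynomial $r$ cannot be omitted in general.

The second answer (Theorem \ref{pfaff}) is that, for skew $m_\infty$, all the
Pfaffians $P_n$, $n\ge1$, are irreducible, unless
\begin{equation}
\rank\bigl(m_\infty\Lb^\top-\Lb m_\infty\bigr)\le2 .
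\label{disp}
\end{equation}
In that case each is a product of two Hankel determinants, that is, of two
$\tau$-functions of the ordinary Toda lattice:
\begin{equation}
P_n(h)=\det\bigl(\mu(hx^{i+j})\bigr)_{0\le i,j<n}\,
\det\bigl(\nu(hx^{i+j})\bigr)_{0\le i,j<n}.
\label{hankel}
\end{equation}
The quasiperiodic Pfaffian $\tau$-functions of \cite{ASvM} are Prym theta
functions. By a theorem of Mumford \cite{Mu}, the Prym theta divisor of an
unramified double cover can be reducible only if the base curve is
hyperelliptic, and the Prym is then a product of two hyperelliptic Jacobians.
Formulas (\ref{disp}) and (\ref{hankel}) are the counterpart for semi-infinite
solutions, where in general there is no curve.

When the $\mu_{ij}$ are the moments of an integrable weight on a compact
square, one can take $r=1$, and an irreducible form gives a $\tau$-function
that is irreducible even as an {\em entire function of the times\/}
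(Theorem \ref{entire}). For instance, consider the symmetric matrix integral
with a positive continuous weight on a compact interval. Its Pfaffians are
irreducible entire functions. So is $\tau_N(t+c,-t)$, for every $N\ge1$ and
every $c$ with $\sum c_kx^k$ convergent on a disc containing the interval,
apart from the shifts $c=[\alpha]-[\beta]$ of (\ref{asvm}).

The earlier results that we know of construct factorizations. Van de Leur and
Orlov \cite{LO} explained the square root $\TT$ by representation theory and
extended it to the large BKP hierarchy. The relation between the Cauchy
two-matrix model and the Bures ensemble \cite{FK} is an instance of (I). The
splitting of symmetric Toeplitz determinants (see \cite{BR}) is an instance of
(II). Formula (\ref{hankel}) by itself is a version of Cauchy's determinant
identity; a different passage from the Toda chain to the Pfaff hierarchy, with
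one Toda factor, was recently given by Zabrodin \cite{Z}. What is new here is
that there are no other factorizations. We do not treat the bi-infinite case.

The proofs rest on the observation that, by moving $h$, one can imitate the
addition of solitons, which in \cite{ASvM} is done by a vertex operator. A
factorization must therefore survive the addition of solitons. We borrow two
ideas from commutative algebra: quadrics of high rank behave like independent
variables \cite{AH,KZ}, and a determinant can be studied through the variety of
its kernel vectors \cite{E}.

\section{$\tau$-functions as homogeneous forms}

Let $R=\BC[x]$, and let $V_N\subset R$ be the polynomials of degree $<N$. A
{\em form of degree $d$\/} is a function on $R$ whose restriction to each $V_k$
is a homogeneous polynomial of degree $d$. It is a formal series in the
coefficients of $h$, and it is determined by $d$ and by the power series in $t$
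obtained on setting $h=e^{\sum t_kx^k}$. Much more than the next lemma is known
about this ring \cite{ESS}.

\begin{lemma}\label{ufd}
A form is irreducible if and only if its restriction to $V_k$ is irreducible
for all large $k$. Nonzero forms factor uniquely into irreducible ones. The
same holds after adjoining finitely many variables of positive degree.
\end{lemma}

\begin{proof}
Let $\Phi\ne0$. Once $\Phi|_{V_k}\ne0$, the number of its prime factors cannot
increase with $k$, so it is eventually constant. From then on the prime factors
on $V_{k+1}$ restrict to those on $V_k$. After normalization they define forms,
whose product is $\Phi$. Uniqueness follows from uniqueness on each $V_k$.
\end{proof}

\begin{lemma}\label{prop}
Let $\Phi$ be a form of degree $d\ge1$, and let $r_1,r_2,\dots$ be infinitely
many pairwise coprime nonconstant polynomials. If
$\Phi(r_ih)=c_i\Phi(r_1h)$ with constants $c_i\ne0$, then $\Phi(rh)\equiv0$
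for some $r\ne0$.
\end{lemma}

\begin{proof}
The products $h^{\otimes d}=h(x_1)\cdots h(x_d)$ span the ring of symmetric
polynomials in $d$ variables, and $\Phi$ is a linear functional on this ring.
It vanishes on the ideal generated by the
$r_i^{\otimes d}-c_ir_1^{\otimes d}$. Let $Y\subset\BC^d$ be the zero set of
this ideal. If one $r_i^{\otimes d}$ vanished at a point of $Y$, then all
would, which is impossible for pairwise coprime $r_i$. So the coordinates of
the points of $Y$ form a constructible subset of $\BC$ with infinite
complement, hence a finite set. If $r\neq0$ vanishes on this set, a power of
$r^{\otimes d}$ lies in the ideal.
\end{proof}

\begin{lemma}\label{first}
The form $m$ is given by {\rm(I)} if and only if $T_1(h)=m(h,h)$ is reducible.
It is given by {\rm(II)} if and only if $m(qh,ph)\equiv0$ for a basis $p,q$ of
$V_2$. In both cases $T_N$ is reducible for all $N\ge2$.
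\end{lemma}

\begin{proof}
The first statement is clear. If $m(qh,ph)\equiv0$, then
$\omega(pu,qv):=m(u,v)$ is a pairing of $pR$ with $qR$ which is alternating on
$pR\cap qR=pqR$. Choosing complements of $pqR$ in $pR$ and in $qR$, one extends
it to a skew form on $pR+qR=R$. The converse is immediate.

In case (I) we use the classical identities (see \cite{Kn}) for a skew matrix
$A$. If its size is even,
$$
\det(A+\mu\nu^\top)=\Pf A\cdot\Pf(A+\mu\nu^\top-\nu\mu^\top).
$$
If its size is odd, $\det(A+\mu\nu^\top)=(k^\top\mu)(k^\top\nu)$, where $k$ is
the vector of signed maximal Pfaffians of $A$. In case (II), formulas
(\ref{asvm}) for $\omega$ read
$$
T_{2n}(h)=P_n(ph)P_n(qh),\qquad
T_{2n+1}(h)=\mbox{const}\cdot P_n(pqh)P_{n+1}(h),
$$
first for $p=1-\beta x$, $q=1-\alpha x$, and then for all $p,q$ by homogeneity
and continuity.
\end{proof}

We also view $m$ as a functional on $\BC[x,y]$, and write
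$m_h(f)=m\bigl(f\,h(x)h(y)\bigr)$; thus $m_h(u,v)=m(hu,hv)$. Quadratic forms on
$R$ are the same as functionals on the subring $\Sigma$ of symmetric
polynomials. The two quadratic forms
$$
S(h):=m(h,h),\qquad Q(h):=\tfrac12\bigl(m(h,xh)-m(xh,h)\bigr)
$$
determine $m$:\footnote{We write $S(u,v)$ and $Q(u,v)$ for the symmetric
bilinear forms with $S(h,h)=S(h)$ and $Q(h,h)=Q(h)$.}
\begin{equation}
m(u,v)=S(u,v)+\Bigl\langle Q,\ \frac{u(x)v(y)-v(x)u(y)}{y-x}\Bigr\rangle .
\label{bez}
\end{equation}
We say that $m$ is of {\em finite type\/} if both $S$ and $Q$ have finite rank,
and of {\em infinite type\/} otherwise. For skew $m$ we have $S=0$ and $Q=P_1$,
and the matrix of $2Q$ is $m_\infty\Lb^\top-\Lb m_\infty$.

\section{The flows create solitons}

In this section we find directions in which a change of $h$ adds a form of rank
at most two to $m_h$. The construction depends on the type of $m$.

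\subsection{Infinite type}

Let $J$ be the set of $f\in\BC[x,y]$ for which the quadratic form
$h\mapsto m_h(f)$ has finite rank. It is a $\Sigma$-module: if
$m_h(f)=\sum\mu_i(h)\nu_i(h)$ and $g\in\Sigma$, then
$m_h(gf)=\sum(\mu_i\otimes\nu_i)\bigl(g\,h(x)h(y)\bigr)$.

A {\em soliton\/} of $m$ at $a,b\in\BC$ is a nonzero functional $\sigma$ on
$\BC[x,y]$ such that
$$
\sigma(J)=0,\qquad\sigma(gf)=g(a,b)\,\sigma(f)\quad\mbox{for }g\in\Sigma.
$$
Put $r=(x-a)(x-b)$. Since $x^2-(x+y)x+xy=0$, and likewise for $y$, a soliton is
a bilinear form on the plane $R/(r)$. It satisfies
\begin{equation}
\sigma(u,u)=u(a)u(b)\,\sigma(1,1).
\label{diag}
\end{equation}
For $N\ge2$, the basis $1,x,r,rx,\dots$ of $V_N$ shows that
\begin{equation}
\det(m_h+z\sigma)|_{V_N}
=z^2\det(\sigma|_{V_2})\,T_{N-2}(rh)+z(\cdots)+T_N(h),
\label{top1}
\end{equation}
where $T_0=1$. If $m$ is skew, then $\Sigma\subset J$, so $\sigma$ is skew, and
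the Pfaffian of $m_h+z\sigma$ is $P_n(h)+z\,\sigma(1,x)P_{n-1}(rh)$. For $z$
proportional to $h(a)h(b)$, this is the vertex operator transformation of
\cite[\S5]{ASvM}.

\begin{lemma}\label{sol}
Let $m$ be of infinite type.

{\rm(i)} There are solitons $\sigma_1,\sigma_2,\dots$ whose polynomials $r_i$
are pairwise coprime.

{\rm(ii)} Let $z_1,\dots,z_l$ be variables of degree two, and let
$$
\hat T(h,z)=\det\Bigl(m_h+\sum z_i\sigma_i\Bigr)\Big|_{V_N}.
$$
If $T_N$ is zero, resp.\ reducible, then so is $\hat T$. For skew $m$ the same
holds with Pfaffians.
\end{lemma}

\begin{proof}
(i) The $\Sigma$-module $\BC[x,y]/J$ is nonzero and finitely generated. For
$0\ne g\in R$, multiplication by $g(x)g(y)$ is injective on it, because $gR$
has finite codimension in $R$. So its support contains a point $\{a,b\}$ with
$g(a)g(b)\ne0$, and Nakayama's lemma gives a soliton there. Now take
$g=r_1\cdots r_{i-1}$ successively.

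(ii) Let $W$ be the space of functionals on $V_N\otimes V_N$ which vanish on
its intersection with $J$, and let $M(k)=m_k|_{V_N}$. We claim that on every
subspace $R'\subset R$ of finite codimension, $M$ takes every value in $W$.
After shrinking $R'$ we have $M(R')\subset W$. The values of $M$ on any
subspace of finite codimension in $R'$ span $W$, since a quadratic form
vanishing on such a subspace has finite rank. We can therefore choose
$k_1,k_2,\dots\in R'$ successively, orthogonal to each other for every entry of
$M$, such that the $M(k_i)$ are a basis of $W$. Then
$M(\sum c_ik_i)=\sum c_i^2M(k_i)$, which proves the claim.

Fix $L$. By the claim there are $k_i^\pm\in R$, orthogonal to each other and to
$V_L$ for every entry of $M$, with $M(k_i^\pm)=\pm\frac14\sigma_i$. For
$h\in V_L$ this gives
$$
T_N\Bigl(h+\sum_i\bigl((\eta_i+\zeta_i)k_i^++(\eta_i-\zeta_i)k_i^-\bigr)\Bigr)
=\hat T(h,\eta_1\zeta_1,\dots,\eta_l\zeta_l).
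$$
So $T_N=0$ implies $\hat T=0$. If $T_N=AB\ne0$, we obtain a factorization of
the right hand side. That side is invariant under the connected group
$(\eta_i,\zeta_i)\mapsto(c_i\eta_i,c_i^{-1}\zeta_i)$, so the factors are
invariant up to characters. For large $L$ they are nonzero at $\eta=\zeta=0$.
Hence they are invariant, and are polynomials in $h$ and the $\eta_i\zeta_i$.
Thus $\hat T$ is reducible on every large $V_L$, and Lemma \ref{ufd} applies.
\end{proof}

We shall use (ii) together with the following remark. If $l\ge2$ and all
$c_i\ne0$, the polynomial
\begin{equation}
\sum_{i=1}^lc_i\prod_{j\ne i}z_j
\label{elem}
\end{equation}
is irreducible, being linear in $z_1$ with coprime coefficients. If
$\hat T(0,z)$ has this shape, then the homogeneous $\hat T$ is irreducible, and
hence so is $T_N$.

\subsection{Finite type}

The dual $R^*$ is an $R$-module, with $(p\mu)(h)=\mu(ph)$. Let $m$ be of finite
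type, and let $\MM\subset R^*$ be the submodule generated by all $S(u,\cdot)$
and $Q(u,\cdot)$. It is finitely generated, so
$$
\MM=\MM_{\rm tors}\oplus R\nu_1\oplus\dots\oplus R\nu_\rho .
$$
By (\ref{bez}), every $m_h(f)$ is a quadratic polynomial in finitely many
linear forms $\mu(h)$, $\mu\in\MM$. Hence $T_N$ and $P_n$ lie in the polynomial
ring $\operatorname{Sym}\MM$. If they are nonzero, so do their factors.

We may thus let $h$ range over the $R$-module $\XX:=\MM^*$; the rule
$m_{ph}(u,v)=m_h(pu,pv)$ remains valid. Each of our formulas involves finitely
many coordinates on $\XX$, so irreducibility and codimension have their usual
meaning.

For $\lb\in\BC$ and $c\in\BC^\rho$, define $e=e(\lb,c)\in\XX$ by
$e(\MM_{\rm tors})=0$ and $e(p\nu_j)=p(\lb)c_j$. Then $(x-\lb)e=0$.

\begin{lemma}\label{eig}
Let $m$ be of finite type and infinite rank. Then $Q(e(\lb,c))$ is a nonzero
polynomial in $(\lb,c)$. Moreover, for $N\ge2$, resp.\ for skew $m$ and
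$n\ge1$,
\begin{equation}
\begin{aligned}
T_N(h+ze)&=z^4Q(e)^2\,T_{N-2}\bigl((x-\lb)^2h\bigr)+\mbox{\rm lower powers of }z,\\
P_n(h+ze)&=z^2Q(e)\,P_{n-1}\bigl((x-\lb)^2h\bigr)+\mbox{\rm lower powers of }z.
\end{aligned}
\label{top2}
\end{equation}
\end{lemma}

\begin{proof}
Let $r\ne0$ annihilate $\MM_{\rm tors}$. Then
$$
Q(rh)=\sum_{i,j}(\nu_i\otimes\nu_j)\bigl(a_{ij}(x,y)h(x)h(y)\bigr)
$$
with polynomials $a_{ij}(x,y)=a_{ji}(y,x)$, and
$r(\lb)^2Q(e)=\sum a_{ij}(\lb,\lb)c_ic_j$. If this vanished identically, every
$a_{ij}$ would be divisible by $y-x$. By (\ref{bez}), $m_r$ would have finite
rank, and hence so would $m$.

Write $m_{h+ze}$ in the basis $(x-\lb)^i$. Since $(x-\lb)e=0$, only row $0$ and
column $0$ depend on $z$. The coefficient of $z^2$ is $m_e$. From $pe=p(\lb)e$
we get $m_e(gf)=g(\lb,\lb)m_e(f)$ for $g=p(x)p(y)$, hence for all $g\in\Sigma$.
So $m_e$ is a form on $R/(x-\lb)^2$, and
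$m_e(1,x-\lb)=-m_e(x-\lb,1)=Q(e)$. Expanding along row $0$ and column $0$ gives
(\ref{top2}).
\end{proof}

\section{Pfaffian $\TT$-functions versus Hankel determinants}

\begin{theorem}\label{pfaff}
Let $m_\infty$ be skew-symmetric and of infinite rank. If
$m_\infty\Lb^\top-\Lb m_\infty$ has rank at least $3$, possibly infinite, then
$P_n$ is irreducible for every $n\ge1$. Otherwise $P_1=\mu\nu$ with
$\mu,\nu\in R^*$, and (\ref{hankel}) is the factorization of $P_n$ into
irreducible forms.
\end{theorem}

\begin{proof}
Suppose first that $Q$ has infinite rank. Take $n+1$ solitons as in
Lemma \ref{sol}. Each $\sigma_j$ is a nondegenerate skew form on $R/(r_j)$, and
$V_{2n}\cong\bigoplus_{j\ne i}R/(r_j)$ for every $i$. So the Pfaffian of
$\sum z_j\sigma_j$ on $V_{2n}$ has the shape (\ref{elem}), and $P_n$ is
irreducible.

Now let $Q$ have finite rank. Take $e_i=e(\lb_i,c_i)$ with generic parameters.
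Iterating (\ref{top2}), we find for $k\le n$ that
\begin{equation}
\mbox{the coefficient of }\prod_1^kz_i^2\mbox{ in }
P_n\Bigl(h+\sum_1^kz_ie_i\Bigr)\mbox{ is }
C_k\,P_{n-k}\Bigl(\prod_1^k(x-\lb_i)^2h\Bigr),
\label{iter}
\end{equation}
with $C_k\ne0$. Since $P_n$ has degree $2n$, and degree two along each $e_i$,
it follows that $P_n(\sum_1^nz_ie_i)=C_n\prod z_i^2$.

Suppose $P_n=AB$ with factors of positive degree. Then $A(\sum_1^nz_ie_i)$ is
not constant. So the derivative of $A$ along $e(\lb,c)$ is nonzero for some,
hence for generic, $(\lb,c)$. The same is true of $B$. Therefore both $A$ and
$B$ have degree exactly one along a generic $e$. Choosing the $e_i$ generic in
this sense as well, we see that $A$ and $B$ restrict to nonzero multiples of
$\prod_1^nz_i$. Hence
\begin{equation}
\deg A=\deg B=n .
\label{half}
\end{equation}
Now take $k=n-1$ in (\ref{iter}), and put $r=\prod_1^{n-1}(x-\lb_i)^2$. Then
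$C_{n-1}Q(rh)$ is the product of the coefficients of $z_1\cdots z_{n-1}$ in $A$
and $B$, and these are linear in $h$. So $Q(rh)$ has rank at most $2$. For
generic $\lb_i$ the polynomial $r$ acts injectively on $\MM$, so $Q$ has the
same rank. This is (\ref{disp}).

Finally, let $Q=\mu\nu$. By (\ref{bez}), both sides of (\ref{hankel}) are
universal polynomials in $\mu(hx^i)$ and $\nu(hx^i)$, $i\le2n-2$. Generic
values of these moments are attained by complex measures on $n$ points. So it
suffices to take $h=1$, $\mu=\sum_1^na_i\delta_{x_i}$ and
$\nu=\sum_1^nb_j\delta_{y_j}$, with $2n$ distinct nodes. Taking the values at
the nodes as coordinates on $V_{2n}$, the form $m$ has matrix
$$
\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},\qquad
C_{ij}=\frac{a_ib_j}{y_j-x_i}.
$$
With $\Delta$ the Vandermonde determinant, Cauchy's identity gives
$$
P_n=(-1)^{n(n-1)/2}\Delta(x,y)\det C
=\Bigl(\Delta(x)^2\prod a_i\Bigr)\Bigl(\Delta(y)^2\prod b_j\Bigr),
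$$
which is (\ref{hankel}). By (\ref{half}), neither factor splits further.
\end{proof}

\section{Factorization forces skew-symmetry}

In this section no symmetry of $m$ is assumed. We prove:

\begin{theorem}\label{main}
Let $m_\infty$ have infinite rank. If $T_N$ is reducible for some $N\ge1$, then
there is a nonzero polynomial $r$ such that $m_r$ is given by {\rm(I)} or
{\rm(II)} in (\ref{shapes}).
\end{theorem}

Suppose there is no such $r$. By Lemma \ref{first}, for all nonzero $r\in R$
and all nonzero $p,q\in V_2$,
\begin{equation}
\rank S(rh)\ge3,\qquad m_{rh}(p,q)\not\equiv0 .
\label{hyp}
\end{equation}
We show by induction on $N$, for all such $m$ at once, that $T_N$ is
irreducible. The case $N=1$ is part of (\ref{hyp}), so let $N\ge2$. The
hypotheses pass from $m$ to $m_r$. We may therefore use that
\begin{equation}
T_j(rh)\mbox{ is irreducible for all }1\le j<N\mbox{ and all }r\ne0.
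\label{ind}
\end{equation}

\subsection{Infinite type}

\begin{lemma}\label{rankone}
Let $X$ be a matrix of rank one whose entries are forms of the same degree. If
one entry is irreducible, then $X$ is a column times a row, one of which is
constant.
\end{lemma}

\begin{proof}
Say $X_{11}$ is irreducible. Since $X_{11}X_{ij}=X_{i1}X_{1j}$, it divides all
the $X_{i1}$ or all the $X_{1j}$, and the quotients are constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for infinite type]
Take the solitons of Lemma \ref{sol}. By (\ref{diag}), a soliton of rank one is
a multiple of $u(a)v(b)$ or of $u(b)v(a)$. If $N+1$ of the $\sigma_i$ have rank
one, then for these $\hat T(0,z)$ has the shape (\ref{elem}), by the
Cauchy--Binet and Vandermonde formulas, and we are done. So, discarding
finitely many, we assume that all $\sigma_i$ have rank two.

Suppose $T_N$ is reducible. For each single soliton $\sigma=\sigma_i$, with
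$r=r_i$, the polynomial $\hat T$ in (\ref{top1}) is then reducible. Its leading
coefficient is a nonzero multiple of $D:=T_{N-2}(rh)\ne0$. In particular
$T_N\ne0$, by Lemma \ref{sol}. If $\hat T$ has a nonconstant factor free of
$z$, then $N\ge3$, this factor is $D$ by (\ref{ind}), and $D$ divides $T_N$.
Since $T_N$ has finitely many prime factors, Lemma \ref{prop} and (\ref{ind})
show that this happens for only finitely many $i$. So we can fix $\sigma$ such
that $\hat T$ has a factor $A_1z+A_0$ of degree one in $z$. Here $A_1$ divides
$D$.

For $u,v\in V_2$, let $K(u,v)$ be the minor of $m_h$ with rows
$u,r,rx,\dots,rx^{N-3}$ and columns $v,r,rx,\dots,rx^{N-3}$. This is a bilinear
form on $V_2$, and Sylvester's identity gives
$$
\det(K+zD\sigma)|_{V_2}=D\,\hat T .
$$
Hence $K+\theta\sigma$ is singular for the form $\theta=-DA_0/A_1$, of degree
$2N-2$. By (\ref{diag}),
$$
(K+\theta\sigma)(x-a,x-a)=T_{N-1}\bigl((x-a)h\bigr),
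$$
which is irreducible. By Lemma \ref{rankone}, $K+\theta\sigma$ has a constant
kernel vector, say $v\ne0$ on the right. Choose $u\ne0$ with $\sigma(u,v)=0$.
Then $K(u,v)\equiv0$. For $N=2$ this contradicts (\ref{hyp}).

For $N\ge3$ it says that $m_h$ is a singular pairing of the hyperplanes
$U=\BC u+rV_{N-2}$ and $U'=\BC v+rV_{N-2}$ of $V_N$. The adjugate of this
pairing has rank one and has the irreducible entry $D$. By Lemma \ref{rankone}
again, the pairing has a constant kernel vector, say $0\ne w\in U'$ with
$m_h(U,w)\equiv0$. Write $w=gq$ with $g\in V_{N-1}$ and $q\in V_2$. The plane
$gV_2$ meets the hyperplane $U$ in some $gp\ne0$. So $m_{gh}(p,q)\equiv0$,
contradicting (\ref{hyp}). Kernel vectors on the left are treated
symmetrically.
\end{proof}

\subsection{Finite type}

If $T_N(rh)$ is irreducible, so is $T_N$. Replacing $m$ by a suitable $m_r$, we
may thus assume that $\MM$ is free. Every nonzero polynomial then acts
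surjectively on $\XX$. Fix $k$ such that $S$ and $Q$ involve only
$\MM_0=\bigoplus V_k\nu_j$, and put $\MM_1=\bigoplus V_{k+1}\nu_j$. For
$u\in\XX$ let
$$
\begin{aligned}
S_\lb(u)&:=m_u(x-\lb,x-\lb)=S\bigl((x-\lb)u\bigr),\\
G_\lb(u)&:=m_u(x-\lb,1)=S\bigl((x-\lb)u,u\bigr)-Q(u).
\end{aligned}
$$

The $e(\lb,c)$ span $\MM_0^*$, and $S\ne0$. By Lemma \ref{eig} and
interpolation, we can choose $e_\lb=e(\lb,c(\lb))$, with $c(\lb)$ polynomial,
such that
\begin{equation}
\kappa(\lb):=Q(e_\lb)\not\equiv0,\qquad S(e_\lb,e_{\lb'})\not\equiv0 .
\label{choice}
\end{equation}
We have $G_\lb(u+ze_\lb)=G_\lb(u)+z\,\ell_\lb(u)-z^2\kappa(\lb)$, where
\begin{equation}
\ell_\lb(u)=S\bigl((x-\lb)u,e_\lb\bigr)-2Q(u,e_\lb),\qquad
\ell_\lb(e_\lb)=-2\kappa(\lb).
\label{ell}
\end{equation}
Dividing $e_\lb$ by a polynomial in $\lb$, we arrange that
$\ell_\lb\in\MM_1[\lb]$ vanishes for no $\lb\in\BC$; now $e_\lb$ and $\kappa$
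are rational in $\lb$. The discriminant
$$
\Gamma_\lb:=\ell_\lb^2+4\kappa(\lb)\,G_\lb
$$
is invariant under translation by $e_\lb$.

The pairs $(p,q)\in\BP(V_2)\times\BP(V_2)$ for which $m_u(p,q)$ has rank at
most $2$ in $u$ form a closed set. By (\ref{hyp}) it misses the diagonal. Every
curve in $\BP^1\times\BP^1$ meets the diagonal, so this set is finite. Hence
there is a finite set $Z\subset\BP^1$, containing $\infty$, such that for
$\lb\notin Z$ the vector $e_\lb$ is defined, $\kappa(\lb)\ne0$, and every
nontrivial combination of $S_\lb$ and $G_\lb$ has rank at least $3$.

As coordinates of $u\in\MM_1^*$ we take $w=(x-\lb)u\in\MM_0^*$ and
$\zeta=(u(\nu_1),\dots,u(\nu_\rho))$, and we write $\Gamma_\lb(w,\zeta)$.

\begin{lemma}\label{squares}
For $\lb\notin Z$, $\Gamma_\lb$ is not a square modulo $S_\lb$. For $j\ge1$ and
generic $\lb_1,\dots,\lb_j$, the product
$\prod_1^j\Gamma_{\lb_i}(w,\zeta_i)$ is not a square in the ring
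${\mathcal C}=\BC[w,\zeta_1,\dots,\zeta_j]/(S(w))$.
\end{lemma}

\begin{proof}
If $\Gamma_\lb=L^2+cS_\lb$ with $L$ linear, then
$4\kappa G_\lb-cS_\lb=L^2-\ell_\lb^2$ has rank at most $2$. This proves the
first statement.

Since $\rank S\ge3$, the ring ${\mathcal C}$ is a normal graded domain. In each
degree its squares form a closed cone. So if the second statement fails, the
product is a square for all $\lb_i\notin Z$. We shall find $\lb_0\in\BP^1$ such
that $\Gamma_\lb$, suitably rescaled, tends to a nonzero square modulo $S(w)$
as $\lb\to\lb_0$. Letting $\lb_2,\dots,\lb_j\to\lb_0$ and using normality, we
then find that $\Gamma_{\lb_1}$ is a square, a contradiction.

Near $\lb=\infty$ we use the coordinates obtained by replacing $x-\lb$ with
$1-x/\lb$ and each $\nu_i$ with $x^k\nu_i$. This rescales $\Gamma_\lb$ and
changes variables linearly, keeping $w$ fixed, so it does not affect being a
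square.

If $\kappa$ has a zero $\lb_0\in\BC$, then
$\Gamma_{\lb_0}=\ell_{\lb_0}^2\ne0$. Otherwise $\kappa$ is bounded at $\infty$.
So is $G_\lb+S_\lb/\lb$, which is congruent to $G_\lb$. Let $d$ be the degree
of $\ell_\lb$ in $\lb$. Unless $d=0$ and $\kappa$ is constant,
$\lb^{-2d}\Gamma_\lb$ tends, modulo $S_\lb$, to the square of the leading
coefficient of $\ell_\lb$, and we take $\lb_0=\infty$.

In the remaining case, (\ref{ell}) shows that
$$
(\lb'-\lb)S(e_{\lb'},e_\lb)-2Q(e_{\lb'},e_\lb)
=\ell_\lb(e_{\lb'})=\ell_{\lb'}(e_{\lb'})=-2\kappa
$$
is constant. The part antisymmetric in $\lb,\lb'$ must vanish, which
contradicts (\ref{choice}).
\end{proof}

\begin{lemma}\label{incidence}
The variety $I=\{(h,p)\in\XX\times\BP(V_N):m_h(p,V_N)=0\}$ is irreducible.
\end{lemma}

\begin{proof}
Let $I_p$ be the fibre over $p$. Its equations include $S(ph)=0$ and, for each
root $\lb\in\BC$ of $p$,
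\begin{equation}
G_\lb\Bigl(\frac p{x-\lb}\,h\Bigr)=0 .
\label{root}
\end{equation}

{\em The generic fibre is irreducible.} If $p=\prod_1^{N-1}(x-\lb_i)$ is
generic, these are all the equations. Put $u_i=(p/(x-\lb_i))h$. The coordinates
$w=ph$ and $\zeta_1,\dots,\zeta_{N-1}$ of the $u_i$ are independent linear
functions of $h$, because $\MM$ is free. Change variables to the
$X_i=\ell_{\lb_i}(u_i)$ together with linear forms invariant under all the
$e_{\lb_i}$. The coordinate ring of $I_p$ becomes
$$
{\mathcal B}[X_1,\dots,X_{N-1}]\big/\bigl(X_i^2-\Gamma_{\lb_i}\bigr),
$$
where the normal domain ${\mathcal B}\subset{\mathcal C}$ is the polynomial
ring in the invariant variables, modulo $S(w)$. By Lemma \ref{squares}, no
nonempty product of distinct $\Gamma_{\lb_i}$ is a square in the fraction field
of ${\mathcal B}$. By Kummer theory the coordinate ring, which is free over
${\mathcal B}$, is a domain.

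{\em Every component of $I$ dominates $\BP(V_N)$.} Let $\lb\notin Z$ be a root
of $p$ of multiplicity $i$, and choose $\tilde e$ with
$(x-\lb)^{i-1}\tilde e=e_\lb$. Along $\tilde e$, equation (\ref{root}) is
quadratic with a nonzero constant leading coefficient. So it raises by one the
codimension of any set whose equations involve $h$ only through $(x-\lb)^ih$.

Let $p$ have exactly $j$ distinct roots outside $Z$. If $j=N-1$, this remark
shows that $I_p$ has codimension $N$. If $j<N-1$, we claim that its codimension
is at least $j+2$. Viewed as a binary form of degree $N-1$, $p$ then has a root
in $Z$ or a multiple root outside $Z$.

In the first case write $p=qg$, where $g\in V_{N-1}$ and $q\in V_2$ has its
root in $Z$ (constant $q$ corresponds to $\infty$). The two equations
$m_{gh}(q,V_2)=0$ define a set of codimension $2$: by (\ref{hyp}), one is
irreducible and the other is not proportional to it. The $j$ equations
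(\ref{root}) bring the codimension to $j+2$.

In the second case write $p=(x-\lb)^2g$, $v=gh$ and $u=(x-\lb)v$. The equations
$S_\lb(u)=G_\lb(u)=0$ define a set of codimension $2$, invariant under
$v\mapsto v+ze_\lb$. A third equation of $I_p$ is the vanishing of
$$
m_v\bigl((x-\lb)^2,1\bigr)=S\bigl((x-\lb)u,v\bigr)-2Q(u,v),
$$
and this changes by $z\,\ell_\lb(u)$. On our set $\ell_\lb^2=\Gamma_\lb$, and
$\Gamma_\lb\not\equiv0$ modulo $S_\lb$ by Lemma \ref{squares}. So $\ell_\lb$
vanishes on no component, and the three equations give codimension $3$. The
other $j-1$ roots bring it to $j+2$, proving the claim.

The $p$ with a given $j$ form a set of dimension at most $j$. Hence the part of
$I$ over any proper closed subset of $\BP(V_N)$ has codimension at least $N+1$.
As $I$ is defined by $N$ equations, this part contains no component. So all
components dominate. Since the generic fibre is irreducible, there is only one.
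\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for finite type]
The variety $I$ projects onto $\{T_N=0\}$, and $T_N\ne0$ by (\ref{top2}). So
$T_N=A^i$ with $A$ irreducible. If $N\ge3$, the leading coefficient in
(\ref{top2}) is both an $i$th power and irreducible, so $i=1$.

Let $N=2$, and let $\lb$ be generic. Then
$$
T_2\equiv-G_\lb\,(G_\lb+2Q)\pmod{S_\lb}.
$$
The ideal $(S_\lb,G_\lb)$ is prime, by the proof of Lemma \ref{incidence}, so
it contains $A$. If $i>1$, then $i=2$ and $A\equiv\beta G_\lb$ for a constant
$\beta$. Hence $(\beta^2+1)G_\lb+2Q\equiv0$ modulo $S_\lb$. Evaluating at
$e_\lb$ gives $\beta^2=1$. Thus
$\partial S_\lb/\partial\lb=-2(G_\lb+Q)$ is a multiple of $S_\lb$, and the
$S_\lb$ are all proportional. By Lemma \ref{prop}, this contradicts
(\ref{hyp}).
\end{proof}

\section{$\tau$-functions as entire functions of the times}

In this section $E\subset{\mathbb R}$ is a compact interval and
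\begin{equation}
m(u,v)=\iint_{E^2}u(x)v(y)F(x,y)\,dx\,dy,\qquad F\in L^1(E^2).
\label{weight}
\end{equation}
An {\em entire function of the times\/} is a function on $\bigcup_k\BC^k$ which
is holomorphic on each $\BC^k$. We call it {\em irreducible\/} if it is not a
product of two entire functions which both have zeros.

\begin{theorem}\label{entire}
Let $m$ be given by (\ref{weight}).

{\rm(i)} If $m_r$ is given by {\rm(I)} or {\rm(II)} for some $r\ne0$, then so
is $m$.

{\rm(ii)} If the form $T_N$, resp.\ $P_n$, is irreducible, then
$\tau_N(t,-t)$, resp.\ $\TT_{2n}(t)$, is an irreducible entire function.
\end{theorem}

\begin{proof}
(i) Choose polynomials $g_j$ with $rg_j\to1$ boundedly and almost everywhere on
$E$. The conditions of Lemma \ref{first} hold for $m_{rg_j}$, with fixed $p,q$,
and they pass to the limit.

(ii) Let $\Phi$ be the form in question. It extends to bounded measurable $h$,
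and on bounded sets it is uniformly continuous for convergence in measure. Its
differential $d\Phi_h$ is integration against an $L^1$ function. Call
$h\in C(E)$ a {\em simple zero\/} if $\Phi(h)=0$ and $d\Phi_h\ne0$. By
Lemma \ref{ufd}, $\Phi$ is irreducible on every finite-dimensional subspace of
$C(E)$ which contains a large $V_k$.

We identify the times with the coefficients of $\xi\in R$; the constant term of
$\xi$ only rescales $\Phi(e^\xi)$. Suppose that the $\tau$-function equals
$AB$, where $A$ and $B$ both have zeros.

{\em Each factor vanishes at a simple zero.} Let $A(\xi)=0$. In a
finite-dimensional space as above which contains $e^\xi$, the non-simple zeros
lie in a subvariety of codimension at least $2$. So there is a small ball of
complex dimension $2$, centred at $e^\xi$, whose boundary contains none of
them. Approximate the logarithm of this ball by a holomorphic map into some
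$V_L$, with the same centre $\xi$. For a close approximation the boundary still
contains no non-simple zero. The zero set of $A$ in the ball is nonempty, so it
reaches the boundary. The same applies to $B$.

We thus have simple zeros $e^{\xi_0}$, $e^{\xi_1}$ with $A(\xi_0)=B(\xi_1)=0$.
At a simple zero exactly one of $A$, $B$ vanishes. It therefore suffices, for a
contradiction, to join $\xi_0$ to $\xi_1+\mbox{const}$ by a path of simple
zeros in some $V_L$.

{\em Construction of the path.} The smooth locus of an irreducible hypersurface
is connected. So there is a path $h_\theta$, $0\le\theta\le1$, of simple zeros
from $e^{\xi_0}$ to $e^{\xi_1}$, in the span of these two functions and a large
$V_k$. Each $h_\theta$ is nonzero almost everywhere. A partition of unity gives
a continuous path of polynomials $\eta_\theta$, of bounded degree, with
$d\Phi_{h_\theta}(h_\theta\eta_\theta)=1$. Then $z=0$ is the only zero of
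$\Phi(h_\theta e^{z\eta_\theta})$ in a closed disc independent of $\theta$, and
it is simple.

Regard $h_\theta(x)$ as a function on the rectangle $[0,1]\times E$. After a
small uniform perturbation, away from the sides $\theta=0,1$, it has finitely
many zeros. Cut the rectangle from these zeros to the side $x=\min E$, along
parallel segments which avoid $\theta=0,1$ and on which $\theta$ is not
constant. Off the cuts there is a continuous logarithm, equal to $\xi_0$ at
$\theta=0$ and to $\xi_1+\mbox{const}$ at $\theta=1$. Multiply it by a cutoff
with values in $[0,1]$, which vanishes near the cuts and equals $1$ outside a
thin neighbourhood of them. Then approximate the result uniformly by a path
$\xi_\theta$ in some $V_L$, with the same ends.

The functions $e^{\xi_\theta}$ are bounded independently of these choices. They
can be made arbitrarily close to $h_\theta$ in measure, uniformly in $\theta$.
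By Rouch\'e's theorem, $\Phi(e^{\xi_\theta+z\eta_\theta})$ has exactly one zero
$z(\theta)$ in the disc. It is simple, depends continuously on $\theta$, and
equals $0$ at $\theta=0,1$. So $\xi_\theta+z(\theta)\eta_\theta$ is the
required path.
\end{proof}

\section{Examples}

\subsection{Symmetric and symplectic matrix integrals}

Let $w\ge0$ be a nonzero weight on ${\mathbb R}$ with finite moments. The
integrals over real symmetric and over self-dual quaternionic matrices are, up
to normalization, the Pfaffians $\TT_{2n}$ of the forms \cite{ASvM,AvM}
\begin{equation}
\iint u(x)v(y)\sign(y-x)\,w(x)w(y)\,dx\,dy
\quad\mbox{and}\quad\int(uv'-u'v)\,w\,dx .
\label{goe}
\end{equation}
For the first, $Q(h)=-\int\bigl(\int_{-\infty}^xhw\bigr)^2dx$ whenever
$\int hw=0$. For the second, $Q(h)=\int h^2w$. So $Q$, and with it $m$, has
infinite rank. By Theorem \ref{pfaff}, all these integrals are irreducible
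forms. For compact support, the shifts in (\ref{asvm}) are the only ones that
work:

\begin{corollary}
Let $m$ be the first form in (\ref{goe}), with $w$ positive and continuous on a
compact interval $E$ and zero outside. Then every $\TT_{2n}(t)$, $n\ge1$, is an
irreducible entire function. If $\sum c_kx^k$ converges on an open disc
containing $E$, and $c$ is not of the form $[\alpha]-[\beta]$, then every
$\tau_N(t+c,-t)$, $N\ge1$, is an irreducible entire function.
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{entire}.

Let $g\not\equiv0$ be analytic near $E^2$. Then the weight
$F=g(x,y)\sign(y-x)w(x)w(y)$ has a moment matrix of infinite rank. Otherwise
the functions $F(x,\cdot)$, which depend continuously on $x$ in $L^1(E)$, would
span a finite-dimensional space. But for all except finitely many $x\in E$, the
function $F(x,\cdot)/w$ fails to be analytic exactly at $x$, so these functions
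are independent.

The shift by $c$ multiplies the weight by $\gamma(x)=e^{\sum c_kx^k}$, which is
not constant. Taking $g=\gamma(x)$ and $g=\gamma(x)-\gamma(y)$, we see that the
shifted form and its symmetric part have infinite rank. This excludes (I). By
Lemma \ref{first}, (II) means that $\gamma(x)q(x)p(y)$ is symmetric in $x,y$.
Then $\gamma=(1-\beta x)/(1-\alpha x)$, that is, $c=[\alpha]-[\beta]$. Now
apply Theorems \ref{main} and \ref{entire}.
\end{proof}

\subsection{Cauchy kernels and unitary integrals}

On the positive half-line, the weight $F(x,y)=w(x)w(y)\,y/(x+y)$ satisfies
$F(x,y)+F(y,x)=w(x)w(y)$. This is case (I) with $\mu=\nu$, and it gives the
relation of \cite{FK} between the Cauchy and Bures partition functions.

Next let $w$ be positive and continuous on the unit circle, and let
$$
m(u,v)=\oint u(z)v(z^{-1})w(z)\frac{dz}{2\pi iz}.
$$
Then $\tau_N(t,-t)$ is the Toeplitz determinant
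$$
\int_{U(N)}\det w(U)\,e^{\sum t_k\operatorname{Tr}(U^k+U^{-k})}\,dU .
$$
Here $S$ is positive definite on real polynomials, so $m$ has infinite rank and
no $m_r$ is given by (I). The products $h(z)h(z^{-1})$ span the Laurent
polynomials invariant under $z\mapsto z^{-1}$. By Theorem \ref{main} and
Lemma \ref{first}, for $N\ge2$ the form $T_N$ is therefore reducible if and
only if
$$
w(z)\,q(z)\,p(z^{-1})\ \mbox{ changes sign under }z\mapsto z^{-1}
$$
for some basis $p,q$ of $V_2$. When $w(z)=w(z^{-1})$, this holds with $q=1+x$
and $p=1-x$. That is the classical case, in which the unitary integral splits
into two integrals over orthogonal groups \cite{BR}.

\subsection{Point masses}

The polynomial $r$ in Theorem \ref{main} is needed. Let
$$
m(u,v)=\int_{-1}^1u(x)v(-x)\,x\,dx+u''(0)v(0)+u'''(0)v'(0).
$$
Then $m_h(1,x^2)=m_h(x^2,x^2)=0$, so $T_3$ is reducible. But $S$ has rank $4$,
and $m(qh,ph)$ has infinite rank for every basis $p,q$ of $V_2$. So $m$ is
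given by neither (I) nor (II), whereas $m_r$ is skew for $r=x^2$.

The assumption of infinite rank in Theorem \ref{pfaff} is also needed. For $2n$
distinct points $a_i,b_i$, with $n\ge2$, let
$$
m(u,v)=\sum_1^n\bigl(u(a_i)v(b_i)-u(b_i)v(a_i)\bigr).
$$
Then $Q$ has rank $2n$, while $P_n$ is a multiple of $\prod h(a_i)h(b_i)$.

\end{document}
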